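# A rate-optimal homogeneity test for site-specific DNA substitution processes on coalescent and Yule genealogies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether several groups of DNA sequences share the same substitution process when each group is a clade with an unknown ultrametric genealogy. The $K$ sites evolve independently. Each site has its own unknown rate matrix, with rates bounded away from zero and infinity. Alternatives are measured by the mean squared difference between the groups' matrices, after removing one overall rate per group.

For groups of size $n$, the smallest detectable difference has order $1/(\sqrt K\log n)$ under Kingman's coalescent and $1/(n\sqrt K)$ under the Yule process. This holds when $K$ exceeds a fixed power of $n$ and is at most $\exp(n^a)$ with $a<1$ (Kingman) or $e^{cn}$ (Yule). The rates are attained by a statistic that is asymptotically standard normal under homogeneity. They cannot be improved by observing the genealogies and every substitution on them. In contrast, on fixed generic genealogies no test detects all fixed alternatives, however long the sequences are.

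*Keywords*: Homogeneity tests, Substitution models, Coalescent, Incidental parameters, Contiguity, Minimax testing.

## 1 Introduction

A recurring question in molecular evolution is whether groups of sequences have evolved under the same process. Pinheiro et al. (2009) compare groups by decomposing the Hamming distance. Bordin et al. (2026) bring the JC69, K80, F81 and HKY85 models into this test. They give each of the $K$ sites its own parameters, let $K$ be much larger than the sample size, and study normal limits and local alternatives. Their theory takes the sequences to be independent given one ancestor, which amounts to a star genealogy.

Two difficulties appear when the groups are clades of a branching genealogy. First, common ancestry separates the groups even when their processes agree, so the Hamming statistic is no longer centred. Second, the site parameters are incidental in the sense of Neyman and Scott (1948). A small bias at each site dominates a sum over sufficiently many sites.

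Tests for changes of process between clades include those of Lockhart et al. (1998), Gu (1999), Knudsen and Miyamoto (2001), Ané et al. (2005) and Wang et al. (2011). Unmodelled variation among sites can cause false positives in such comparisons (Weadick and Chang, 2012). We know of no null limit theorem or optimality result with unrestricted site-specific matrices and an unknown tree. Variation among sites can make a fixed tree unidentifiable (Steel et al., 1994; Evans and Warnow, 2004). Mossel and Roch (2013) recover the topology of large trees under unknown scalar site rates, using the fact that each site then nearly reveals its own rate. Our work starts from their idea.

The main contribution is a valid test and a matching lower bound. We assume independent sites, bounded rates and a molecular clock within each group. Suppose that each genealogy contains $m$ well-spread small clades with length of order $\ell$, where $m\ell\to\infty$, and that its edges are not too short and its height is not too large. For $n^{C}\le K\le e^{cm}$, our statistic is asymptotically $N(0,1)$ under homogeneity and detects mean squared differences much larger than $1/(m\ell\sqrt K)$ (Theorem 3.1). No test detects differences much smaller than $1/(L\sqrt K)$, where $L$ is the total branch length of a group (Theorem 3.2). For Kingman and Yule genealogies, $m\ell$ can be taken of order $L$ (Theorem 4.1). The effective sample size is therefore the total branch length.

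The key step is an integral that eliminates the site parameters with exponentially small bias (Lemma 3.1). Corrections of a fixed order (Dhaene and Weidner, 2023; Bonhomme et al., 2024) aim at a polynomially small bias. Our integral is a random version of the reproducing formula of Bargmann (1961), localized as in Berman et al. (2008). Complex arguments were used for unbiased estimation by Stefanski (1989).

Section 2 gives the model, two negative results and the statistic. Section 3 contains the asymptotic theory, Section 4 applies it to random genealogies, and Section 5 discusses its scope.

## 2 Genetic Diversity among Clades and the Test Statistic

Fix $G\ge2$ and $B\ge4$. We identify a $4\times4$ matrix having zero row sums with the vector of its 12 off-diagonal entries, and write $|\cdot|$ for the Euclidean norm. Let $\mathcal Q_B=[1/B,B]^{12}$. For a rate matrix $Q$, put $q_a=\sum_{b\ne a}Q_{ab}$.

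Group $g$ consists of the leaves of a rooted binary ultrametric tree $\mathcal T_g$ with between 2 and $n$ leaves. Node $v$ has height $t_v$ and, at a given site, nucleotide $X_v$. Given the trees, the sites are independent. At site $k$, the nucleotides at the $G$ roots have an arbitrary joint law. They then evolve independently down the trees with rate matrices $Q_{gk}\in\mathcal Q_B$. This covers the four models above, and requires neither reversibility nor stationarity. We test

$$H_0:\ Q_{1k}=\dots=Q_{Gk}\quad\text{for all }k\le K .$$

Multiplying all rates of a group by $s$ and dividing its heights by $s$ leaves the law of the data unchanged. We therefore measure heterogeneity by

$$\delta^2=\max_{g\ge2}\ \min_{s>0}\ \frac1K\sum_{k=1}^K|Q_{1k}-sQ_{gk}|^2 .$$

The *risk at $\delta_0$* of a test $\varphi$ is $\sup_{H_0}E\varphi+\sup_{\delta\ge\delta_0}E(1-\varphi)$. A test that ignores the data has risk one.

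**Proposition 2.1.** Let a site evolve with $Q\in\mathcal Q_B$ on an ultrametric tree. Suppose that leaves $i,i'$ meet at $v$ and that leaf $o$ joins them at a higher node $u$. With positive constants depending only on $B$,

$$c\min(t_v,1)\le P(X_i\ne X_{i'})\le C\min(t_v,1),$$

$$P(X_i\ne X_o)-P(X_i\ne X_{i'})\ge ce^{-Ct_v}\min(t_u-t_v,1).$$

*Proof.* Every entry of $e^{tQ}$ is at least $c\min(t,1)$, and every diagonal entry is at least $1-3Bt$. This gives the first display.

Let $p_z=e^{t_zQ}(X_z,\cdot)$. Then $P(X_i=X_{i'})=E|p_v|^2$, $P(X_i=X_o)=E|p_u|^2$ and $p_u=E(p_v\mid X_u)$. The difference in the second display is thus $E|p_v-p_u|^2$. If $\xi$ is the indicator vector of $X_v$, then $p_v-p_u=\{\xi-E(\xi\mid X_u)\}e^{t_vQ}$. Now use $\|e^{-t_vQ}\|\le e^{Ct_v}$ and $E|\xi-E(\xi\mid X_u)|^2\ge c\min(t_u-t_v,1)$. ∎

Suppose the groups are clades of one fixed ultrametric tree, and each site follows a single process on all of it. The between-groups contrast of average Hamming distances, $2\bar D_{gg'}-\bar D_{gg}-\bar D_{g'g'}$, then has mean bounded away from zero although $H_0$ holds. No other statistic solves the problem on fixed trees either. The proof is a convexity argument in the spirit of Steel et al. (1994).

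**Proposition 2.2.** Fix known trees whose internal heights are jointly linearly independent over the rationals. There is $\delta_0>0$ such that the risk at $\delta_0$ of every test is at least $1-o(1)$ as $K\to\infty$. This holds within the JC69 model.

*Proof.* Fix a root law, and let $Q^\circ$ have all off-diagonal entries equal to one. The matrix $e^{t\lambda Q^\circ}$ is affine in $e^{-4\lambda t}$. Hence the law of a site with matrices $\lambda_gQ^\circ$ is a finite sum

$$p(\lambda_1,\dots,\lambda_G)=\sum_y c_y\exp\Big(-4\sum_g\lambda_gy_g\Big),$$

where each $c_y$ is a vector and $y_g$ is a sum of edge lengths of $\mathcal T_g$.

By hypothesis, distinct $y$ have distinct totals $\sum_gy_g$. The functions $\lambda\mapsto\exp(-4\lambda\sum_g y_g)$ are therefore linearly independent on $[1,2]$. So there is a continuous $f$ with $\int_1^2f(\lambda)p(\lambda,\dots,\lambda)\,d\lambda=p(2,1,\dots,1)$, and necessarily $\int f=1$. For small $\epsilon>0$, the function $1-\epsilon+\epsilon f$ is a probability density, and

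$$\int_1^2(1-\epsilon+\epsilon f)\,p(\lambda,\dots,\lambda)\,d\lambda=(1-\epsilon)\int_1^2p(\lambda,\dots,\lambda)\,d\lambda+\epsilon\,p(2,1,\dots,1).$$

Draw the site parameters independently according to either side. The data have the same law in both cases. On the left $H_0$ holds, and on the right $\delta$ converges in probability to a positive constant. ∎

The trees must therefore grow. For a clade with root $u$, let $V$ be the set of its internal nodes other than $u$. Its total length is $2t_u+\sum_{V}t_v$. Given $B_1\ge2$, call the clade an *$\ell$-cell* if

$$\sum_{v\in V}t_v\ge \ell/B_1\qquad\text{and}\qquad 2t_u+\sum_{v\in V}t_v\le B_1\ell .$$

We use two conditions.

- **(C1)** Each $\mathcal T_g$ contains $m+1$ disjoint $\ell$-cells, and no clade of height at most $1/B_1$ contains more than $m/20$ of them.
- **(C2)** All edges have length at least $n^{-B}$, and all heights are at most $B\log n$.

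Number the cells of each group $0,\dots,m$, with node sets $V_0,\dots,V_m$. The statistic uses the cells and their topologies, working heights $\tilde\tau_v>0$, and scales $s_g\in[B_1^{-2},B_1^2]$. For known trees, take $\tilde\tau_v=t_v/\ell$ and $s_g=1$. For unknown trees, Proposition 3.2 supplies these inputs.

Draw each cell in the plane. Each $v\in V_j$ is the most recent common ancestor of exactly one pair of consecutive leaves $i(v),i'(v)$. Let $o(v)$ be a leaf of the cell on the other side of its root. At a given site, for $w\in\mathbb C^{12}$ and nucleotides $a\ne b$, define

$$\phi_v(w)_{ab}=-\mathbb I(X_{o(v)}=a)\,e^{-w}(X_{i(v)},a)\,e^{-w}(X_{i'(v)},b),\qquad \psi_j(w)=\sum_{v\in V_j}\phi_v(\tilde\tau_vw). \tag{1}$$

Here $e^{-w}$ is the matrix exponential. The function $\phi_v$ expresses the three-leaf diagonalization of Chang (1996) as an estimating equation.

The constants $\gamma,r,\kappa$ below are fixed in Section 3. Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to one for $|w|\le r$ and to zero for $|w|\ge2r$. For a set $J$ of cells and an entire function $f$, put

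$$\mathcal I(f)=\Big(\frac{\kappa m}{\pi}\Big)^{d}\int_{\mathbb C^d}\chi(w)f(w)\prod_{j\in J}\{1-\kappa\,\bar w\cdot\psi_j(w)\}\,dw . \tag{2}$$

Here $d=12$, $dw$ is Lebesgue measure, and the dot product is bilinear.

At each site and in each group, assign cells $1,\dots,m$ independently and uniformly to three sets $J_0,J_1,J_2$. Let $S=1$ if, in every group, each nucleotide occurs at the first leaf of at least $3\gamma m$ cells of $J_0$. Otherwise let $S=0$.

For $h=1,2$, let $\mathcal I_{gh}$ be (2) for the set $J_h$ of group $g$. Put $A_{gh}=\mathcal I_{gh}(1)$ and $Y_{gh}=\mathcal I_{gh}(w)$. These are real, by the substitution $w\mapsto\bar w$. Define

$$Z_h=\big(A_{gh}Y_{1h}-s_gA_{1h}Y_{gh}\big)_{g=2}^G,\qquad U=S\,Z_1\cdot Z_2,\qquad T=\frac{\sum_kU_k}{(\sum_kU_k^2)^{1/2}}, \tag{3}$$

where $U_k$ is the value of $U$ at site $k$.

For known trees, the sums run over all sites. For unknown trees, a fair coin decides for each site whether it enters the sums or is used to estimate the inputs. We set $T=0$ if any step is undefined. The test rejects for large $T$.

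## 3 Asymptotic Theory

We begin with a general property of (2). Write $\|\cdot\|_4$ for the $L^4$ norm of a random variable, and $\|f\|=\sup_{|w|\le1}|f(w)|$.

**Lemma 3.1.** Let $\psi_j$, $j\in J$, be independent random entire maps of $\mathbb C^d$ into itself, with $|J|\le m$ and $\big\|\,\|\psi_j\|\,\big\|_4\le\Lambda$. Put $\Psi_j=E\psi_j$ and $\Psi=m^{-1}\sum_j\Psi_j$. Suppose that $r\le1/6$, $\lambda>0$ and

$$\operatorname{Re}\,\bar z\cdot\Psi'(w)z\ge\lambda|z|^2\qquad(|w|\le3r,\ z\in\mathbb C^d). \tag{4}$$

If $\kappa$ and $|\Psi(0)|$ are small enough in terms of $d,\Lambda,r,\lambda$, then $\Psi$ has a unique zero $\zeta$ in $|w|\le3r$, and $|\zeta|\le|\Psi(0)|/\lambda$. Moreover, the following hold with constants depending only on $d,\Lambda,r,\lambda,\kappa,\chi$.

(a) For every entire $f$,
$$\|\mathcal I(f)\|_4\le Cm^d\int_{|w|\le2r}|f(\zeta+w)|e^{-cm|w|^2}dw+Ce^{-cm}\|f\|\le C\|f\| .$$

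(b) If $\Psi_j(\zeta)=0$ for every $j$, then $|E\mathcal I(f)-Nf(\zeta)|\le Ce^{-cm}\|f\|$. The number $N$ does not depend on $f$, and $N=1/\det\Psi'(\zeta)+o(1)$ uniformly as $m\to\infty$.

(c) Suppose in addition that $E|\psi_j(w)-\Psi_j(w)|^p\le\Lambda\ell$ for $p=2,4$ and $|w|\le1$, where $1/m\le\ell\le1$. Then $\|\mathcal I(w-\zeta)\|_4\le C\sqrt{\ell/m}$.

*Proof.* By (4), $\operatorname{Re}\,\overline{(w-z)}\cdot\{\Psi(w)-\Psi(z)\}\ge\lambda|w-z|^2$ on the ball of radius $3r$. This gives uniqueness. It also gives $\operatorname{Re}\,\bar w\cdot\Psi(w)\ge0$ on the sphere of radius $|\Psi(0)|/\lambda$, so Brouwer's theorem yields $\zeta$. We may assume $|\zeta|\le r$.

Let $\Pi_z(w)=\prod_j\{1-\kappa\bar w\cdot\psi_j(z+w)\}$. The inequality $|1-y|^4\le1-4\operatorname{Re}y+C(|y|^2+|y|^4)$ and independence give, for $|z|\le r$ and $|w|\le2r$,

$$\|\Pi_z(w)\|_4\le\exp\{-\kappa m\operatorname{Re}\,\bar w\cdot\Psi(z+w)+C'\kappa^2m|w|^2\},$$

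where $C'$ does not depend on $\kappa$. For $z$ on the segment $[0,\zeta]$, Cauchy's estimate gives $|\Psi(z)|\le C'|\zeta|$. Hence $\operatorname{Re}\,\bar w\cdot\Psi(z+w)\ge\lambda|w|^2-C'|\zeta||w|$, and the last term is absent when $z=\zeta$. For small $\kappa$ and $|\zeta|$, it follows that

$$\|\Pi_z(w)\|_4\le e^{-\kappa\lambda m|w|^2/4}\quad\text{if }z=\zeta,\text{ or if }z\in[0,\zeta]\text{ and }|w|\ge r. \tag{5}$$

Put $F(z,w)=f(z+w)\Pi_z(w)$ and $\mathcal I_z(f)=(\kappa m/\pi)^d\int\chi(w)F(z,w)\,dw$, so that $\mathcal I=\mathcal I_0$. The function $F$ is holomorphic in $z$. Its Wirtinger derivatives satisfy $\partial F/\partial z_i=\partial F/\partial w_i$, because $\partial\bar w/\partial w_i=0$. Integration by parts gives

$$\frac{\partial\mathcal I_z(f)}{\partial z_i}=-\Big(\frac{\kappa m}\pi\Big)^d\int\frac{\partial\chi}{\partial w_i}\,F(z,w)\,dw .$$

This integrand vanishes unless $r\le|w|\le2r$. Integrating along $[0,\zeta]$ and using (5), we obtain

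$$\|\mathcal I(f)-\mathcal I_\zeta(f)\|_4\le Ce^{-cm}\|f\|. \tag{6}$$

Part (a) follows from (5), (6) and Minkowski's inequality.

For (b), replace $w$ by $\omega w$ in $E\mathcal I_\zeta(f)$, where $|\omega|=1$. The integral is unchanged. Since $\bar\omega=1/\omega$, the integrand becomes $\chi(w)$ times

$$f(\zeta+\omega w)\prod_j\Big\{1-\kappa\,\bar w\cdot\frac{\Psi_j(\zeta+\omega w)}{\omega}\Big\}.$$

Each $\Psi_j$ vanishes at $\zeta$, so this expression is holomorphic in $\omega$ on the closed unit disc. Its average over the circle is its value at $\omega=0$. Thus, exactly,

$$E\mathcal I_\zeta(f)=Nf(\zeta),\qquad N=\Big(\frac{\kappa m}\pi\Big)^d\int\chi(w)\prod_j\{1-\kappa\bar w\cdot\Psi_j'(\zeta)w\}\,dw . \tag{7}$$

The last product is a circle average of $E\Pi_\zeta$, so it obeys the bound in (5). Near zero it equals $\exp\{-\kappa m\bar w\cdot\Psi'(\zeta)w+O(m|w|^4)\}$. Rescale $w$ by $\sqrt{\kappa m}$ and use $\int e^{-\bar w\cdot Mw}dw=\pi^d/\det M$, valid when $M$ has positive definite Hermitian part. This gives the expansion of $N$, and (6) completes (b).

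For (c), write $\Pi_\zeta/E\Pi_\zeta=\prod_j(1+\xi_j)$, where

$$\xi_j=-\frac{\kappa\bar w\cdot(\psi_j-\Psi_j)(\zeta+w)}{1-\kappa\bar w\cdot\Psi_j(\zeta+w)} .$$

The $\xi_j$ are independent and centred, with $E|\xi_j|^p\le C'\ell\kappa^p|w|^p$ for $p=2,4$. The partial products form a martingale with $L^4$ norms at most $e^{C'\kappa^2m|w|^2}$. For martingale differences $D_j$, Rosenthal's inequality (Burkholder, 1973) states that

$$E\Big|\sum_jD_j\Big|^4\le CE\Big(\sum_jE_{j-1}|D_j|^2\Big)^2+C\sum_jE|D_j|^4 .$$

Together with (5) and $m\ell\ge1$, it gives $\|\Pi_\zeta-E\Pi_\zeta\|_4\le C\sqrt{m\ell}\,|w|e^{-cm|w|^2}$ for small $\kappa$. By (7), $\mathcal I_\zeta(w-\zeta)$ is centred. Its $L^4$ norm is therefore at most

$$Cm^d\sqrt{m\ell}\int|w|^2e^{-cm|w|^2}dw\le C\sqrt{\ell/m}.$$

The error in (6) is absorbed because $\sqrt{\ell/m}\ge1/m$. ∎

Until the end of Theorem 3.1 we assume (C1), $m\ell\to\infty$ and $\ell\le\ell_0$. The small constant $\ell_0$ is chosen last. The constants $c,C$ depend only on $B,B_1,G$. We choose them to be valid for all matrices in $\mathcal Q_{2B}$.

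Each group has a time unit $\sigma_g\in[\ell/B_1,B_1\ell]$, equal to $\ell$ for known trees. Put

$$\tau_v=t_v/\sigma_g,\qquad\theta_g=\sigma_gQ_{gk},\qquad\rho_v=\tilde\tau_v/\tau_v .$$

Then $|\theta_g|\le C\ell$ and $B_1^{-2}\le\sum_{V_j}\tau_v\le B_1^2$. In the proofs we allow complex $\rho$ with $\|\rho-1\|_\infty\le1/2$. Let $x_j$ be the nucleotide at the root of cell $j$. Let $\mathcal F$ be generated by all the $x_j$ and all the sets $J_h$ at one site. Given $\mathcal F$, the cells evolve independently.

**Lemma 3.2.** Conditionally on $\mathcal F$, for $v\in V_j$ and $|w|\le1$,

$$E\phi_v(\tilde\tau_vw)_{ab}=\tau_v\Big[\mathbb I(x_j=a)(\rho_vw-\theta_g)_{ab}+O\big((|w|+\ell)\,|\rho_vw-\theta_g|\big)\Big]. \tag{8}$$

The moment conditions of Lemma 3.1, including those in (c), hold for a constant $\Lambda$.

*Proof.* Put $D=\tau_v(\rho_vw-\theta_g)$ and $R=e^{\tau_v\theta_g}e^{-\tilde\tau_vw}$. Then

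$$R=I-\int_0^1e^{s\tau_v\theta_g}De^{-s\tilde\tau_vw}ds=I-D+O\big((|w|+\ell)|D|\big).$$

Given $X_v=y$ and $X_{o(v)}$, the mean of $\phi_v(\tilde\tau_vw)_{ab}$ is $-\mathbb I(X_{o(v)}=a)R(y,a)R(y,b)$. This is always $O(|D|)$, since $a\ne b$. When $y=X_{o(v)}=x_j$, it equals $\mathbb I(x_j=a)D_{ab}+O((|w|+\ell)|D|)$. That event has probability $1-O(\ell)$, which proves (8).

Next, $|\phi_v(\tilde\tau_vw)|\le C\,\mathbb I(X_{i(v)}\ne X_{i'(v)})+C\tau_v$. An edge lies on at most two paths between consecutive leaves. Hence $\|\psi_j\|\le C(1+M_j)$, where $M_j$ counts the substitutions in the cell. This count is dominated by a Poisson variable with mean $C\ell$. On $\{M_j=0\}$, the function $\psi_j$ is determined by $x_j$. The moment bounds follow. ∎

By (8), a cell mainly carries information about row $x_j$ of the rate matrix. Let $\mathcal B\in\mathcal F$ be the event that, in every group, both $J_1$ and $J_2$ contain at least $\gamma m$ cells with each root nucleotide.

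**Lemma 3.3.** There are constants $\gamma,c_1>0$ such that $P(S=1,\mathcal B^c)\le Ce^{-c_1m}$. Moreover, for every cell $j\ge1$ of any group and all large $m$,

$$P(S=1,\ \mathcal B,\ j\in J_2,\ x_j=x_0)\ge c .$$

*Proof.* Condition on the root nucleotides. Let $m_*$ be the smallest count, over groups and nucleotides, of cells among $1,\dots,m$ with that root nucleotide. A first leaf differs from its cell root with probability $O(\ell)$. Hoeffding's inequality gives each of the following, except with probability $Ce^{-c_1m}$:

- if $m_*\ge6\gamma m$, then $\mathcal B$ occurs;
- if $m_*<6\gamma m$, then $S=0$;
- if $m_*\ge12\gamma m$, then $S=1$.

This proves the first claim. For the second, it suffices to show that $P(m_*\ge12\gamma m,\ x_j=x_0)\ge c$.

Cut the trees at height $1/B_1$ and condition on the nucleotides there. The subtrees below the cut are independent, and each contains at most $m/20$ cells. Every cell root lies at least $1/(2B_1)$ below the cut, so it takes each value with probability at least a constant $p_0>0$.

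Set aside the subtrees containing cells $0$ and $j$. If they differ, then $x_j=x_0$ with probability at least $p_0$. If they coincide, then $x_j=x_0$ whenever the path between the two cell roots carries no substitution, which has probability at least $c$.

In each group, divide the remaining subtrees into four families with at least $m/6$ cells each, one family for each nucleotide $a$. In family $a$, the fraction of cell roots equal to $a$ has mean at least $p_0$. It is therefore at least $p_0/2$ with probability at least $p_0/2$. All these events are independent, so $\gamma=p_0/144$ works. ∎

We now fix $r$ and $\kappa$. Condition on $\mathcal F$, suppose that $\mathcal B$ occurs, and take $J=J_h$ in group $g$. By (8), $\Psi(0)=O(\ell)$, and $\Psi$ is an affine map plus a holomorphic remainder of order $(|w|+\ell)^2$. The linear part is diagonal, with entries of real part at least $\gamma/(2B_1^2)$. If $\ell\le r$, Cauchy's estimate bounds the derivative of the remainder by $Cr$ on $|w|\le3r$. Thus (4) holds for a small constant $r$. Choose $\kappa$ as Lemma 3.1 requires, and also so that $16\kappa\Lambda\le c_1/2$.

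Lemma 3.1(a) now applies to every $\rho$, with $|\zeta|\le C\ell$. When $\rho=1$, every $\Psi_j$ vanishes at $\theta_g$ by (8), so (b) and (c) apply with $\zeta=\theta_g$. The matrix $\Psi'(\theta_g)$ is then real and bounded and satisfies (4). Hence the corresponding number $N_{gh}$, which is real, lies in $[c,C]$.

The integral $\mathcal I_{gh}(f)$ is holomorphic in $\rho$ and bounded in $L^4$ by $C\|f\|$. Schwarz's lemma on the complex line through $1$ and $\rho$ shows that it is within $C\|f\|\,\|\rho-1\|_\infty$, in $L^4$, of its value at $\rho=1$. For a small constant $c_2\le c_1/6$, put

$$\beta=\sqrt{\ell/m}\ \ge1/m,\qquad\eta=\|\rho-1\|_\infty+e^{-c_2m}.$$

On $\mathcal B$ and conditionally on $\mathcal F$, we have shown that

$$\begin{gathered}EA_{gh}=N_{gh}+O(\eta),\qquad EY_{gh}=N_{gh}\theta_g+O(\eta),\\ \|A_{gh}\|_4\le C,\qquad\|Y_{gh}-\theta_gA_{gh}\|_4\le C(\beta+\eta).\end{gathered} \tag{9}$$

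Outside $\mathcal B$ we still have $\|\mathcal I_{gh}(f)\|_4\le Cm^{12}e^{\kappa\Lambda m}\|f\|$, directly from (2). Given $\mathcal F$, the variable $S$ and the different $\mathcal I_{gh}$ are independent. Consider a product of $S$ and at most four factors $\mathcal I_{gh}(f)$, with distinct indices and $\|f\|\le C$. The event $\mathcal B^c$ contributes to each of its first four absolute moments at most

$$Ce^{-c_1m}\big(m^{12}e^{\kappa\Lambda m}\big)^{16}\le Ce^{-c_1m/3}. \tag{10}$$

This is both $O(\eta^2)$ and $O(\beta^8)$.

**Proposition 3.1.** Let $\rho$ be real, let $\eta=o(\beta)$, and put $\Delta=(\theta_1-s_g\theta_g)_{g=2}^G$. Then

$$c|\Delta|^2-C\eta^2\le EU\le C(|\Delta|^2+\eta^2),\qquad\|U\|_4\le C(|\Delta|^2+\beta^2).$$

If also $|\Delta|=o(\beta)$, then $EU^2\ge c\beta^4$.

*Proof.* By (10) we may restrict to $\mathcal B$. Condition on $\mathcal F$. Block $g$ of $Z_h$ equals

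$$A_{gh}(Y_{1h}-\theta_1A_{1h})-s_gA_{1h}(Y_{gh}-\theta_gA_{gh})+A_{1h}A_{gh}\Delta_g .$$

By (9) and independence, its mean is $N_{1h}N_{gh}\Delta_g+O(\eta)$ and its $L^4$ norm is at most $C(\beta+|\Delta|)$. The variables $S,Z_1,Z_2$ are conditionally independent, and $P(S=1,\mathcal B)\ge c$. The first two claims follow.

For the last claim we use the argument of Chapman and Robbins (1951). On a forest with given root states, the likelihood ratio of the complete substitution history under $Q'$ against $Q$ is

$$\mathcal L'=\exp\Big\{-\int(q'_X-q_X)\Big\}\prod_{\text{substitutions }a\to b}\frac{Q'_{ab}}{Q_{ab}},$$

where the integral runs over the branches. Multiplying two such ratios gives

$$E\,\mathcal L'\mathcal L''=\tilde E\exp\int\sum_{b\ne X}\frac{(Q'-Q)_{Xb}(Q''-Q)_{Xb}}{Q_{Xb}}, \tag{11}$$

where $\tilde E$ refers to the rates $Q'_{ab}Q''_{ab}/Q_{ab}$.

Let $e=(e_g)_{g\ge2}$ be a real unit vector. Inside the cells, replace $\theta_g$ by $\theta_g+\beta e_g$ for $g\ge2$. The rates change by $O((m\ell)^{-1/2})$, so they remain in $\mathcal Q_{2B}$. The cells have total length $O(m\ell)$, so by (11) the likelihood ratio has bounded second moment. Under the new law, the formula for the mean of $Z_h$ gives $|E'(e\cdot Z_h)|\ge c\beta$.

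By the Cauchy–Schwarz inequality, $E(e\cdot Z_h)^2\ge c\beta^2$ for every $e$. Consequently

$$E(Z_1\cdot Z_2)^2=\operatorname{tr}\{E(Z_1Z_1^\top)E(Z_2Z_2^\top)\}\ge c\beta^4 .$$

Multiply by $P(S=1\mid\mathcal F)$ and integrate over $\mathcal B$. ∎

The next result removes the need to know the trees.

**Proposition 3.2.** Assume also (C2) and $n^{C_0}\le K\le e^{c_0m}$, where $C_0=C_0(B)$ is large and $c_0$ is small. From any prescribed set of at least $K/3$ sites, one can compute inputs for (3) such that, with probability tending to one:

(i) the cells are true clades, have the correct topologies, and satisfy (C1) with a larger constant $B_1$;

(ii) $\|\rho-1\|_\infty\le K^{-1/3}$ for some units $\sigma_g\in[\ell/B_1,B_1\ell]$;

(iii) under $H_0$, $|s_g-\sigma_1/\sigma_g|\le K^{-1/3}$ for all $g\ge2$.

*Proof.* Divide the sites into $\lceil C\log K\rceil$ nearly equal batches. Each step, and each iteration of Step 3, uses a fresh batch, and we condition on the earlier ones. In all we form $O(n^2\log K)$ batch averages. Their terms are independent and have $L^2$ norm $O(n^B)$. By Chebyshev's inequality, all the averages are within $K^{-2/5}$ of their means, except with probability

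$$O\big(n^{2B+2}K^{-1/5}\log^2K\big)=o(1).$$

We work on this event. Note that $1/\ell\le m\le n$. We take $c_0$ so small that the terms $e^{-cm}$ below are at most $1/K$.

*Step 1: the cells.* Compute the Hamming distances within each group. By Proposition 2.1 and (C2), their means and the gaps within triples are at least $cn^{-C(B)}$. The smallest distance in each triple therefore identifies its closest pair, and this determines the rooted topologies. Also, if $H_v$ is the distance between two leaves meeting at $v$, then $H_v/\min(t_v,1)\in[1/C_1,C_1]$ for a constant $C_1$.

Choose any clades satisfying (C1) with $H_v$ in place of $t_v$ and $C_1B_1$ in place of $B_1$. The true cells qualify, so a choice exists. Every such choice satisfies (C1) with the constant $C_1^2B_1$, which we now rename $B_1$. The constants $\gamma,r,\kappa$ are those for this larger value.

In each group fix $v_0\in V_0$ and set $\sigma_g=\ell t_{v_0}/H_{v_0}$. This unit is unknown, but $\tau_{v_0}=H_{v_0}/\ell$ is known.

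*Step 2: initial heights.* Let $v\in V_j$ with $j\ge1$. Let $D_v$ be the proportion of sites where $X_{o(v)}=X_{o(v_0)}$ and $X_{i(v)}\ne X_{i'(v)}$. Define $D_v'$ in the same way, with the second requirement replaced by $X_{i(v_0)}\ne X_{i'(v_0)}$.

Given $X_v=y$, the two leaves below $v$ differ with probability $2t_vq_y+O(t_v^2)$. Hence

$$ED_v=2t_v\{b_j+O(\ell)\},\qquad ED'_v=2t_{v_0}\{b_j+O(\ell)\},$$

where $b_j$ is the batch average of $E\{q_{x_0}\mathbb I(x_j=x_0)\}$. By Lemma 3.3, $b_j\ge c$. The values $\tilde\tau_v=\tau_{v_0}D_v/D_v'$ thus satisfy $\|\rho-1\|_\infty\le C\ell+o(1)$.

*Step 3: refinement.* For $v\in V_j$ in group $g$, define

$$F_v(w)=\sum_{a\ne b}\Big\{\frac{\phi_v(\tilde\tau_vw)_{ab}}{\tilde\tau_v}\,\mathbb I(X_{o(v_0)}=a)-\frac{\phi_{v_0}(\tau_{v_0}w)_{ab}}{\tau_{v_0}}\,\mathbb I(X_{o(v)}=a)\Big\}.$$

Let $\Gamma_v$ be the batch average of $S\,\mathbb I(j\in J_2)\,\mathcal I_{g1}(F_v)$. Given $\mathcal F$ with $j\in J_2$, the objects $S$, $\mathcal I_{g1}$ and $F_v$ depend on disjoint sets of cells and are independent. Since $\|F_v\|\le Cn^B$, Lemma 3.1(a) and (10) give the required $L^2$ bound.

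By (8), the leading terms in $w$ cancel in the mean of $F_v$:

$$E\{F_v(w)\mid\mathcal F\}=(1-1/\rho_v)\,\sigma_gq_{x_0}\mathbb I(x_j=x_0)+e_v(w,\rho).$$

Here $e_v$ is holomorphic, $|e_v|\le C(|w|+\ell)^2$ for $|w|\le1$, and $e_v(\theta_g,1)=0$. It follows that

$$E\Gamma_v=(1-1/\rho_v)W_v(\rho)+\mathcal E_v(\rho),$$

where $W_v$ is the batch average of $E\{S\,\mathbb I(\mathcal B,\,j\in J_2,\,x_j=x_0)\,\sigma_gq_{x_0}A_{g1}\}$. The holomorphic function $\mathcal E_v$ collects the contribution of $e_v$ on $\mathcal B$ and the whole contribution of $\mathcal B^c$.

By (9) and Lemma 3.3, $c_3\ell\le W_v(\rho)\le C_3\ell$ for real $\rho$ in a fixed sup-norm neighbourhood of $1$. By Lemma 3.1(a) and (10), $|\mathcal E_v|\le C(\ell^2+1/m)$ on the polydisc $\|\rho-1\|_\infty\le1/2$. By Lemma 3.1(b) and (10), $|\mathcal E_v(1)|\le Ce^{-cm}$. Schwarz's lemma now gives

$$|\mathcal E_v(\rho)|\le C(\ell^2+1/m)\|\rho-1\|_\infty+Ce^{-cm}.$$

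Replace every $\tilde\tau_v$ by $\tilde\tau_v\{1-\Gamma_v/(C_3\ell)\}$. The new ratios satisfy

$$\rho_v^{\rm new}-1=(\rho_v-1)\Big(1-\frac{W_v}{C_3\ell}\Big)-\rho_v\,\frac{\mathcal E_v+\Gamma_v-E\Gamma_v}{C_3\ell},$$

and therefore

$$\|\rho^{\rm new}-1\|_\infty\le\Big(1-\frac{c_3}{C_3}+C\ell+\frac C{m\ell}\Big)\|\rho-1\|_\infty+CnK^{-2/5}.$$

For small $\ell_0$, the factor is eventually at most $1-c_3/(2C_3)$. The iteration starts in the neighbourhood by Step 2, and it stays there. After $O(\log K)$ iterations, $\|\rho-1\|_\infty\le CnK^{-2/5}$. This proves (ii).

*Step 4: the scales.* Let $\mathbf 1$ be the vector of ones. Take the ratio of the batch averages of $SA_{g1}\,\mathbf 1\cdot Y_{11}$ and $SA_{11}\,\mathbf 1\cdot Y_{g1}$, and truncate it to $[B_1^{-2},B_1^2]$ to obtain $s_g$.

Under $H_0$ we have $\theta_1=(\sigma_1/\sigma_g)\theta_g$ at every site. By (9), (10) and Lemma 3.3, the two means are $(\sigma_1/\sigma_g)\mu+O(\eta)$ and $\mu+O(\eta)$ for some $\mu\ge c\ell$. The error in $s_g$ is thus at most $Cn^2K^{-2/5}\le K^{-1/3}$. ∎

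We can now describe the statistic under both hypotheses.

**Theorem 3.1.** There are positive constants $C_0=C_0(B)$, $c_0=c_0(B,B_1,G)$ and $\ell_0=\ell_0(B,B_1,G)$ with the following property. Consider any sequence of models from Section 2 satisfying (C1), (C2) and

$$\ell\le\ell_0,\qquad m\ell\to\infty,\qquad n^{C_0}\le K\le e^{c_0m}.$$

Compute $T$ from the sequences, their group labels and the tuning values $B,B_1,m,\ell$.

(i) Under $H_0$, $T\xrightarrow{D}N(0,1)$.

(ii) If $\delta^2m\ell\sqrt K\to\infty$, then $T\to+\infty$ in probability.

For known trees, (C2) is not needed, and $K\ge n^{C_0}$ can be weakened to $K\ge(m\ell)^2$.

*Proof.* For unknown trees, both sets of sites have size at least $K/3$ with probability tending to one. Condition on the split and on inputs satisfying Proposition 3.2. The $U_k$ are then independent. For known trees, $\rho=1$ and $s_g=\sigma_1/\sigma_g=1$. Taking $C_0>12$ and $c_0\le c_2$, and using $\beta\ge1/m\ge1/n$, we have in both cases

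$$\sqrt K\,\eta^2=o(\beta^2),\qquad\text{and under }H_0\text{ also}\qquad\sqrt K\max_k|\Delta_k|^2=o(\beta^2). \tag{12}$$

(i) Proposition 3.1 and (12) give

$$\max_k|EU_k|=o(\beta^2/\sqrt K),\qquad EU_k^2\ge c\beta^4,\qquad EU_k^4\le C\beta^8 .$$

Lyapunov's theorem shows that $\sum U_k/(\sum EU_k^2)^{1/2}\to N(0,1)$. Chebyshev's inequality shows that $\sum U_k^2/\sum EU_k^2\to1$ in probability.

(ii) Since $\sqrt K\ge m\ell$, we have $K\delta^2\to\infty$. We first check that the random split preserves the signal. Let $g$ and $s$ attain $\delta^2$, and put $R_k=Q_{1k}-sQ_{gk}$. These vectors are bounded. Over all sites, $\sum|R_k|^2=K\delta^2$ and $\sum R_k\cdot Q_{gk}=0$. Over the sites entering $T$, Chebyshev's inequality gives

$$\sum|R_k|^2=\tfrac12K\delta^2+O_P(\sqrt{K\delta^2}),\qquad\sum R_k\cdot Q_{gk}=O_P(\sqrt{K\delta^2}).$$

Over the same sites $\sum|Q_{gk}|^2\ge cK$, so minimizing over $s$ again lowers the first sum by only $O_P(\delta^2)$. Hence, with probability tending to one, $\Sigma=\sum|\Delta_k|^2\ge c\ell^2K\delta^2$ for every choice of the scales.

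It follows that $\Sigma/\ell^2\to\infty$ and $\Sigma/(\sqrt K\beta^2)\to\infty$. By Proposition 3.1, (12) and $|\Delta_k|\le C\ell$,

$$\sum EU_k\ge c\Sigma,\qquad\sum EU_k^2\le C(\ell^2\Sigma+K\beta^4)=o(\Sigma^2).$$

The numerator of $T$ is thus at least $c\Sigma/2$ with probability tending to one, while the denominator is $o_P(\Sigma)$. ∎

The theorem holds along every admissible sequence of models, so both conclusions are uniform in the trees, the root laws and the rate matrices.

The lower bound needs no condition on the trees. It uses the random-sign method of Ingster and Suslina (2003).

**Theorem 3.2.** Let $L$ be the total branch length of any one of the trees, let $0<\delta_0\le1/2$, and let $K\to\infty$. There are a JC69 null model and a prior on JC69 alternatives, with $P(\delta\ge\delta_0)\to1$, such that the mixture is contiguous to the null whenever $\delta_0^2L\sqrt K=O(1)$. If $\delta_0^2L\sqrt K\to0$, every test has risk at least $1-o(1)$ at $\delta_0$. Both statements hold even if the trees and all substitutions on them are observed.

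*Proof.* Fix a root law. Under the null, let all matrices equal $Q^\circ$. Under the alternative, give the chosen group the matrices $(1+\epsilon_k\delta_0)Q^\circ$, with independent uniform signs $\epsilon_k$. Their average $\bar\epsilon$ tends to zero in probability, and

$$\delta^2\ge\frac{12\,\delta_0^2(1-\bar\epsilon^2)}{(1+\delta_0)^2}.$$

Hence $P(\delta\ge\delta_0)\to1$. By (11), the likelihood ratio $\mathcal L$ of the mixture satisfies

$$E\mathcal L^2=\cosh(3L\delta_0^2)^K\le\exp(9KL^2\delta_0^4/2).$$

A bounded second moment implies contiguity. If $E\mathcal L^2\to1$, the total variation distance tends to zero, which gives the bound on the risk. ∎

## 4 Coalescent and Yule Genealogies

In Kingman's coalescent, each pair of lineages merges at rate one. By a Yule tree we mean a rate-one pure-birth tree of age $\log n$, conditioned to have $n$ leaves. Probabilities now include the randomness of the trees.

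**Theorem 4.1.** In the model of Section 2, let each group have $n\to\infty$ sequences and an unobserved genealogy. Assume one of the following.

- The trees are Kingman coalescents, and $n^{C_0}\le K\le\exp(n^a)$ for a fixed $a\in(0,1)$. Put $L_n=\log n$.
- The trees are Yule trees, and $n^{C_0}\le K\le e^{cn}$ for a small constant $c=c(B,G)$. Put $L_n=n$.

If $\delta_0^2L_n\sqrt K\to\infty$, the tuning values can be chosen so that $T\to N(0,1)$ uniformly over $H_0$ and $T\to+\infty$ in probability uniformly over $\delta\ge\delta_0$. If $\delta_0^2L_n\sqrt K\to0$, every test has risk at least $1-o(1)$ at $\delta_0$.

*Proof.* In both cases the total length is $O_P(L_n)$, as the descriptions below show. The second statement therefore follows from Theorem 3.2. For the first, we verify (C1) and (C2) with $m\ell$ of order $L_n$.

*Yule trees.* The $n-1$ heights at which consecutive leaves meet are independent, with density proportional to $e^{-t}$ on $(0,\log n)$ (Gernhard, 2008). With probability tending to one, these heights and their pairwise gaps all exceed $n^{-4}$. This gives (C2).

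Take $B_1=8$ and $\ell=\ell_0$. Four consecutive heights lying respectively in $(3\ell,\infty)$, $[\ell,2\ell]$, $(2\ell,3\ell]$ and $(3\ell,\infty)$ delimit an $\ell$-cell with three leaves. By the law of large numbers, there are at least $cn$ disjoint such cells. A clade of height at most $1/8$ corresponds to a run of heights at most $1/8$, and the longest run has length $O_P(\log n)$. So (C1) holds with $m$ of order $n$, and Theorem 3.1 applies.

*Kingman trees.* The times $W_i$ spent with $i$ lineages are independent exponentials with rates $\binom i2$. We have $P(\min_iW_i<n^{-4})\le1/n$, and the height is $O_P(1)$. This gives (C2).

Fix $a'\in(a,1)$ and put $n'=\lfloor n^{a'}\rfloor$. Cut the tree at the height $t^*=O_P(1/n')$ where $n'$ lineages first remain, and number the subtrees at random. Subtree $j$ has length $\Lambda_j=\sum_{i>n'}b_{ji}W_i$, where $b_{ji}$ counts its lineages while there are $i$ in all. The vector $(b_{ji})_j$ is uniform over the compositions of $i$ into $n'$ positive parts and is independent of the times (Kingman, 1982). Thus $Eb_{ji}=i/n'$ and $Eb_{ji}^2\le2(i/n')^2$. It follows that

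$$\mu:=E\Lambda_j\sim\frac{2(1-a')\log n}{n'},\qquad E\Lambda_j^2\le4\mu^2,\qquad\sum_j\Lambda_j=\sum_{i>n'}iW_i=n'\mu\{1+o_P(1)\}.$$

Fix $\epsilon>0$. With probability at least $1-\epsilon-o(1)$, we have $\sum_j\Lambda_j^2\le4n'\mu^2/\epsilon$, and the subtrees with $\Lambda_j\ge\mu/2$ have total length at least $n'\mu/3$. By the Cauchy–Schwarz inequality, there are then at least $\epsilon n'/36$ such subtrees.

Put $\ell=\mu/4$, so that $t^*=o_P(\ell)$. In each of these subtrees, $\sum_Vt_v\ge\Lambda_j-2t^*\ge\ell$. Choose in it a minimal clade with $\sum_Vt_v\ge\ell$. By minimality, its total length is at most $2\ell+4t^*\le3\ell$. We obtain $m+1=\lfloor\epsilon n'/36\rfloor$ cells, with $\ell\to0$ and $m\ell$ of order $\log n$.

Above the cut, the $n'$ lineages follow an independent coalescent. Two given cells therefore share a clade of height at most $1/B_1$ with probability at most $1/B_1$. Apply Markov's inequality to the number of such pairs. The probability that one such clade contains more than $m/20$ cells is at most $(400+o(1))/B_1$.

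With $B_1=400/\epsilon$, all the trees satisfy (C1) and (C2) with probability at least $1-2G\epsilon-o(1)$. Also $K\le e^{c_0m}$ eventually, since $a<a'$, and $C_0$ does not depend on $\epsilon$. Theorem 3.1 thus applies on this event for every fixed $\epsilon$. Letting $\epsilon$ tend to zero sufficiently slowly completes the proof. ∎

## 5 Discussion

For clades with site-specific substitution processes, homogeneity can be tested with a standard normal reference distribution and without knowing the genealogies. In the ranges of $K$ in Theorem 4.1, the unknown trees and the $12K$ nuisance parameters do not change the detection rate. That rate is set by the total branch length. On a Yule tree the effective sample size is proportional to $n$. Under the coalescent it grows only like $\log n$, so additional sites are worth far more than additional sequences. Proposition 2.2 shows that, for generic trees, additional sites alone are not enough.

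The results assume independent sites, a clock within each group, and rates bounded away from zero and infinity. For unknown trees they also require $K\ge n^{C_0}$, and we have not tried to minimize $C_0$. Optimality is proved for the rate and not for the constant. The statistic is randomized and involves integrals over $\mathbb C^{12}$, and we have not studied its computation or its finite-sample behaviour.
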